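\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Euclidean random matching in 2D for singular measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal matching, with quadratic cost, of two samples of $N$ independent points in the unit square. For every strictly positive H\"older density the expected cost is asymptotic to $\log N/2\pi$. This was conjectured by Benedetto and Caglioti and proved by Ambrosio, Goldman and Trevisan.

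Here we take measures that charge all dyadic squares and that, at generation $j$, divide the mass of each square into four parts which are equal up to a relative error $\omega_j$. We prove that the same law holds if $\omega_j=o(j^{-1/2})$, a condition that allows purely singular measures.

This threshold is sharp. For the product measures obtained by repeating one $2\times2$ pattern of variance $2b$ with amplitude $(j+j_0)^{-1/2}$, the cost is asymptotic to $\log N/(2\pi(1-b))$, provided an explicit exponent $\theta\ge b$ is less than one. For $\theta\ge1$ the cost is $(\log N)^{\theta+o(1)}$, and for the critical checkerboard it is asymptotic to $\log N\log\log N/2\pi$.
\end{abstract}

\maketitle

\section{Introduction}

Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent points with a common law $\mu$ on $Q=[0,1)^2$, and let $X^N$ and $Y^N$ be the empirical measures of the two samples. The cost of the optimal matching is
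$$
C_N=\min_\pi\sum_{i=1}^N|x_i-y_{\pi_i}|^2=N\,W_2^2(X^N,Y^N),
$$
where $\pi$ runs over the permutations and $W_2$ is the quadratic Wasserstein distance. We write $f\sim g$ when $f/g\to1$ as $N\to\infty$.

For the uniform measure, Ajtai, Koml\'os and Tusn\'ady \cite{AKT} showed that $C_N$ is of order $\log N$. Caracciolo, Lucibello, Parisi and Sicuro \cite{CLPS} predicted that
\begin{equation}\label{eq:law}
\E_\mu[C_N]\sim\frac{\log N}{2\pi},\qquad
\E_\mu[W_2^2(X^N,\mu)]\sim\frac{\log N}{4\pi N},
\end{equation}
and Ambrosio, Stra and Trevisan \cite{AST} proved it (see also \cite{AG}).

Benedetto and Caglioti \cite{BC} examined a density which is constant on each of the four quarters of $Q$, and observed that its four values enter their computation only through an additive constant. They conjectured that \eqref{eq:law} holds for all smooth positive densities, with a factor equal to the area on other domains, and they proved the upper bound for positive Lipschitz densities on the square. Ambrosio, Goldman and Trevisan \cite{AGT} proved the conjecture for H\"older densities bounded away from zero on bounded connected Lipschitz domains, and asked about less regular data. For smooth positive densities, Xu \cite{Xu} has recently obtained the next term of the expansion.

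\vskip.3cm
In this paper we find a sharp threshold for \eqref{eq:law} in terms of the oscillations of $\mu$ on dyadic squares, and it lies among the singular measures. We repeat the subdivision into four squares at every scale, with weights that differ from the uniform ones by a relative amount $\omega_j$ at the $j$-th step. If $\omega_j=o(j^{-1/2})$, then \eqref{eq:law} holds (Theorem \ref{teo:1}). It fails for product measures with $\omega_j\sim cj^{-1/2}$, however small $c>0$ is, and we compute what replaces it (Theorem \ref{teo:2}). For instance, let the four weights be $\frac14\big(1\pm\sqrt{2b/(j+j_0)}\big)$, arranged as in a checkerboard, with $j_0\ge2b$. Then
$$
\E_\mu[C_N]=
\begin{cases}
\dfrac{1+o(1)}{2\pi(1-b)}\,\log N& \text{if } b<1,\\[3mm]
\dfrac{1+o(1)}{2\pi}\,\log N\,\log\log N& \text{if } b=1,\\[3mm]
(\log N)^{b+o(1)}& \text{if } b>1.
\end{cases}
$$
In particular, every number in $[1/2\pi,+\infty)$ is the limit of $\E_\mu[C_N]/\log N$ for some purely singular measure whose support is the whole square. We know of no earlier exact asymptotics of $\E_\mu[C_N]$ for measures of this kind.

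The results are stated in Section \ref{sez:ris}, and Section \ref{sez:formale} explains them by a formal computation. In Section \ref{sez:cond} we estimate the effective conductivity of $\mu$ at each scale. From it we deduce the estimate from below in Section \ref{sez:basso} and the estimate from above in Section \ref{sez:alto}.

\vskip.3cm
We close with some related work. In dimension larger than twice the exponent of the cost, a compactly supported singular part does not contribute to the leading term \cite{BaBo}. General rates in terms of the dimension of the measure are given in \cite{WB}, and the one-dimensional theory is in \cite{BL}. For unbounded supports see \cite{CGPT}, and for other exponents on the flat torus see \cite{AGGT}.

Several of our tools come from homogenization. The role of the geometric mean in two-dimensional conduction, and the duality behind it, go back to Keller, Matheron and Dykhne \cite{Ke,Ma,Dy}. Kozlov \cite{Ko} studied products of many weak fluctuations on separated scales. Scale-by-scale constructions for critical problems appear in \cite{CMOW,AGGT}. Coarse-grained conductivities and the multiscale Poincar\'e inequality are developed in \cite{AKM,AK}. We prove the versions that we need.

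\section{Results for iterated grids}\label{sez:ris}

Let $\cD_j$ be the partition of $Q$ into $4^j$ half-open squares of side $2^{-j}$, the squares of \emph{generation} $j$. We always suppose that $\mu$ gives positive mass to each of them. Let $\rho_j$ be the density equal to $\mu(S)/|S|$ on each $S\in\cD_j$, let $\mu_j=\rho_j\de x$, and put
$$
\omega_j=\big\|\rho_j/\rho_{j-1}-1\big\|_\infty .
$$
Our standing assumption is that
\begin{equation}\label{eq:ip}
\omega_j=O(j^{-\sigma})\quad\text{for some }\sigma\in(0,1/2].
\end{equation}
For a H\"older density bounded away from zero, $\omega_j$ decays exponentially.

\begin{theorem}\label{teo:1}
If $\mu$ satisfies \eqref{eq:ip}, then
$$
\liminf_{N\to\infty}\frac{\E_\mu[C_N]}{\log N}\ge\frac1{2\pi}.
$$
If $\omega_j=o(j^{-1/2})$, then both relations in \eqref{eq:law} hold.
\end{theorem}

To go past this threshold we use the same pattern in all the squares. Let $r$ be the $1$-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. Any function of $x=(x^1,x^2)$ which has zero mean and is constant on the four quarters of $Q$ can be written as
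$$
\xi(x)=\alpha\,r(x^1)+\beta\,r(x^2)+\gamma\,r(x^1)r(x^2).
$$
The first two terms are stripes and the third is a checkerboard. Fix $\xi\neq0$ and $\sigma\in(0,1/2]$. Let $\eps_j=(j+j_0)^{-\sigma}$, with $j_0\ge0$ such that $\eps_1\|\xi\|_\infty<1$. The \emph{cascade} with these parameters is the measure $\mu$ for which
\begin{equation}\label{eq:casc}
\rho_j(x)=\prod_{i=1}^j\big(1+\eps_i\,\xi(2^{i-1}x)\big).
\end{equation}
Under $\mu$ the successive pairs of binary digits of $x$ are independent. Define
$$
b=\frac{\alpha^2+\beta^2+\gamma^2}2,\qquad d=\max\{\alpha^2,\beta^2\},\qquad \theta=\max\{b,d\}.
$$

\begin{theorem}\label{teo:2}
Let $\mu$ be the cascade \eqref{eq:casc}.
\begin{enumerate}
\item If $\sigma=1/2$ and $\theta<1$, then
$$\E_\mu[C_N]\sim\frac{\log N}{2\pi(1-b)}.$$
\item If $\sigma=1/2$ and $d<b=1$, then
$$\E_\mu[C_N]\sim\frac{\log N\,\log\log N}{2\pi}.$$
\item If $\sigma=1/2$ and $\theta\ge1$, then $\E_\mu[C_N]=(\log N)^{\theta+o(1)}$.
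\item If $0<\sigma<1/2$, then
$$\log\E_\mu[C_N]\sim\frac{\theta}{1-2\sigma}\,(\log_4N)^{1-2\sigma}.$$
\end{enumerate}
The same statements hold for $2N\,\E_\mu[W_2^2(X^N,\mu)]$ in place of $\E_\mu[C_N]$.
\end{theorem}

\begin{remark}
By Kakutani's theorem \cite{Ka}, a product \eqref{eq:casc} with $\eps_j\to0$ is singular with respect to the Lebesgue measure exactly when $\sum\eps_j^2=\infty$. So all the measures of Theorem \ref{teo:2} are singular. Taking $\eps_j$ of order $(j\log j)^{-1/2}$ gives a singular measure which satisfies \eqref{eq:law} by Theorem \ref{teo:1}. Theorem \ref{teo:2}(1) shows that $o(j^{-1/2})$ cannot be replaced by $cj^{-1/2}$ for any $c>0$.
\end{remark}

\begin{remark}
The constant in (1) depends only on the variance of the pattern, but its range of validity depends on the shape. For checkerboards the constant diverges at the transition. For stripes ($\beta=\gamma=0$) the transition occurs at $b=1/2$, when the constant has only doubled. In cases (3) and (4) we determine the exponent and not the prefactor.
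\end{remark}

Throughout the paper $J=\lceil\log_4N\rceil$. The letters $c,C$ denote positive constants which may depend on $\mu$ but not on $N$. From \eqref{eq:ip} we have
\begin{equation}\label{eq:osc}
\big|\log(\rho_{j+i}/\rho_j)\big|\le C\min\{i^{1-\sigma},\,i(j+1)^{-\sigma}\}.
\end{equation}
In particular $\rho_j=N^{o(1)}$, uniformly on $Q$ and for $j\le J$.

\section{A formal computation}\label{sez:formale}

This section is heuristic and is not used in the proofs.

The linearization of \cite{CLPS,CS}, in the form given in \cite[Section 3]{BC}, predicts that $\E_\mu[C_N]\approx2\int G(z,z)\de\mu(z)$. Here $G$ is the Green function of $-\nabla\cdot(\rho_J\nabla)$, cut off at distance $2^{-J}$. For a smooth density, each dyadic annulus around $z$ adds $\log2/(2\pi\rho(z))$ to $G(z,z)$, and the density cancels in the integral.

For a cascade, the mass per unit area at scale $2^{-j}$ is $\rho_j$, which is the arithmetic mean of $\rho_J$. The conductivity at that scale is a smaller matrix $\rho_jA_j$, and the annulus adds $\log2/(2\pi\rho_j\sqrt{\det A_j})$. For weak fluctuations in the plane, $\rho_j\sqrt{\det A_j}$ should be the geometric mean of $\rho_J$. With
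$$
h_i=-\int_Q\log(1+\eps_i\xi)=b\,\eps_i^2+O(\eps_i^3),
$$
this gives
$$
\E_\mu[C_N]\approx\frac{\log4}{2\pi}\sum_{j=1}^Je^{h_{j+1}+\dots+h_J}.
$$
The mean of the logarithm of the four weights is the term which is of lower order in \cite[Section 2]{BC}. Here it accumulates over the generations and multiplies the leading term. For $\sigma=1/2$ the sum behaves like $\sum_j(J/j)^b$, which gives the three regimes of the checkerboard.

If $d>b$, the matrices $A_j$ become very anisotropic at large scales. The lowest modes across the stripes then cost about $J^{d}$, and this accounts for the exponent $\theta$.

\section{Effective conductivities}\label{sez:cond}

We group the generations into blocks. The \emph{nodes} are the integers obtained from $1$ by iterating the map $s\mapsto s'$, where
$$
s'=s+L,\qquad L=\lceil s^{\sigma/2}\rceil .
$$
We also put $K=\lceil s^{\sigma/4}\rceil$. The number $t(n)$ of nodes smaller than $n$ is $o(n)$. By \eqref{eq:osc}, $\rho_{s'}/\rho_s\to1$ uniformly as $s\to\infty$.

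For a positive definite matrix $B$ we write $|e|_B^2=Be\cdot e$. We denote by $\cM_U$ the set of matrices $\diag(p,q)$ with $p,q>0$ and $1/U\le p/q\le U$.

\subsection{Upper conductivities}

Let $\nu$ be a finite measure on $Q$. We call $B$ an \emph{upper conductivity} of $\nu$ at generation $j$, with resolution $n$, if there is a smooth map $\Phi:Q\to Q$ with the following properties. It sends each $S\in\cD_j$ into itself, it is the identity near $\partial S$, and
\begin{gather}
\int_S|\nabla(e\cdot\Phi)|^2\de\nu\le\nu(S)\,|e|_B^2\qquad(S\in\cD_j,\ e\in\R^2),\label{eq:sup}\\
\|D\Phi\|_\infty\le2^{t(n)},\qquad\|D^2\Phi\|_\infty\le2^n4^{t(n)}.\label{eq:der}
\end{gather}
Such a $B$ is also an upper conductivity at all earlier generations. The identity matrix is always one, with $\Phi=\mathrm{id}$.

Let $S$ be a union of squares $T\in\cD_j$, let $u$ be smooth, and let $\nu_j$ be obtained by spreading the mass $\nu(T)$ uniformly on each $T$. Then
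\begin{multline}\label{eq:due}
\Big(\int_S|\nabla(u\circ\Phi)|^2\de\nu\Big)^{1/2}\le
\Big(\int_S|\nabla u|_B^2\de\nu_j\Big)^{1/2}\\
+2^{1-j}\Big(\tr B\sum_{T\subset S}\nu(T)\sup_T|D^2u|^2\Big)^{1/2}.
\end{multline}
Indeed, $\nabla(u\circ\Phi)=D\Phi^T\nabla u(\Phi)$, and for $x,y\in T$ the vectors $\nabla u(\Phi(x))$ and $\nabla u(y)$ differ by at most $2^{1-j}\sup_T|D^2u|$. We apply \eqref{eq:sup} with $e=\nabla u(y)$ to the main term, and $\int_T|D\Phi|^2\de\nu\le\nu(T)\tr B$ to the difference. Averaging over $y\in T$ and summing over $T$ with Minkowski's inequality gives \eqref{eq:due}.

For a cascade we define
$$
\tau(j,n)=\sum_{j<i\le n}\eps_i^2,\qquad\Delta(j,n)=\sum_{j<i\le n}i^{-9\sigma/4}.
$$
The second sum will bound all the errors. We have $\Delta(0,n)=o(\tau(0,n))$ and $\tau(0,n)=o(n)$. Moreover,
\begin{equation}\label{eq:mezzo}
\Big|\tau(j,n)-\log\frac{n+1}{j+1}\Big|+\Delta(j,n)\le C(j+1)^{-1/8}\quad\text{if }\sigma=\tfrac12 .
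\end{equation}
For $t>0$ let
$$
F(t)=\sum_{k_1,k_2\in2\mathbb Z+1}\frac{16}{\pi^4k_1^2k_2^2}\;\frac{tk_1^2}{tk_1^2+k_2^2}.
$$
This function is continuous and increases from $0$ to $1$. Put
$$
\kappa_1=\alpha^2+\gamma^2F,\qquad\kappa_2=\beta^2+\gamma^2(1-F),
$$
so that $\kappa_1+\kappa_2=2b$. The effect of one block on $B=\diag(p,q)$ is described by
$$
R_s(B)=\diag\big(p\,e^{-\tau(s,s')\kappa_1(p/q)},\ q\,e^{-\tau(s,s')\kappa_2(p/q)}\big).
$$

\begin{lemma}\label{lem:blocco}
Let $B\in\cM_U$, and let $s$ be a node, large enough in terms of $U$. Let $W$ be either the function $\prod_{i=1}^L(1+\eps_{s+i}\xi(2^{i-1}y))$ or its reciprocal, normalized to have integral one. There is a smooth map $H:Q\to Q$, equal to the identity near $\partial Q$, with $\|DH\|_\infty\le2$ and $\|D^2H\|_\infty\le2^L/s$, such that
$$
\int_QW\,|\nabla(e\cdot H)|_B^2\le\big(1+C_Us^{-7\sigma/4}\big)\,|e|^2_{R_s(B)}\qquad(e\in\R^2).
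$$
\end{lemma}

\begin{proof}
We may suppose that $\det B=1$ and $|e|=1$, and we let constants depend on $U$. Write $\tau=\tau(s,s')=O(s^{-3\sigma/2})$. We have
$$
W=1+\zeta+O(s^{-\sigma}),\qquad\zeta(y)=\pm\sum_{i=1}^L\eps_{s+i}\,\xi(2^{i-1}y)=O(s^{-\sigma/2}).
$$
Among periodic functions, $\mathcal I(v)=\int_Q(2\zeta\,Be\cdot\nabla v+|\nabla v|_B^2)$ is minimized by
$$
v_e^*(y)=-\sum_{k\ne0}\hat\zeta(k)\,\frac{k\cdot Be}{2\pi \mathrm i\,|k|_B^2}\,e^{2\pi\mathrm ik\cdot y}.
$$
The function $r$ has only odd frequencies, with $|\hat r(k)|^2=4/(\pi k)^2$. Thus each frequency of $\xi$ has an odd component, and the $L$ terms of $\zeta$ have disjoint spectra. Using the symmetry $k_2\mapsto-k_2$ to cancel the mixed terms, we get
$$
\mathcal I(v_e^*)=-\sum_{k\neq0}|\hat\zeta(k)|^2\frac{(k\cdot Be)^2}{|k|_B^2}
=-\tau\big(\kappa_1(p/q)\,p\,e_1^2+\kappa_2(p/q)\,q\,e_2^2\big).
$$
Hence $|e|_B^2+\mathcal I(v_e^*)\le|e|_{R_s(B)}^2$.

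Let $v_e^\circ$ be the part of $v_e^*$ with frequencies $2^{i-1}k$, where $K\le i\le L-K$ and $k$ is a frequency of $\xi$ with $|k|_\infty\le s$. The squared moduli of the discarded coefficients of $\zeta$ add up to at most $Cs^{-2\sigma}(K+L/s)\le Cs^{-7\sigma/4}$. The moduli of the retained ones add up to at most $CLs^{-\sigma}\log^2s=o(1)$. So for large $s$
$$
\|v_e^\circ\|_\infty\le2^{-K},\qquad\|\nabla v_e^\circ\|_\infty=o(1),\qquad\|D^2v_e^\circ\|_\infty\le s\,2^{L-K}.
$$
Take a smooth cut-off $\varphi$ which vanishes within distance $1/s$ of $\partial Q$, equals $1$ beyond distance $2/s$, and satisfies $|D^l\varphi|\le Cs^l$ for $l\le2$. The function $v_e=\varphi v_e^\circ$ is linear in $e$, and we define $H$ by $e\cdot H(y)=e\cdot y+v_e(y)$. Since $2^K$ grows faster than any power of $s$, the map $H$ sends $Q$ into itself and satisfies the bounds on the derivatives.

We also have $\|\nabla v_e-\nabla v_e^\circ\|_2^2\le C/s$. Therefore
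$$
\mathcal I(v_e)-\mathcal I(v_e^*)=\int_Q|\nabla v_e-\nabla v_e^*|_B^2\le Cs^{-7\sigma/4},
$$
and $\|\nabla v_e\|_2^2\le Cs^{-3\sigma/2}$. Finally, since $\int W=1$ and $\int\nabla v_e=0$,
$$
\int_QW|e+\nabla v_e|_B^2\le|e|_B^2+\mathcal I(v_e)+Cs^{-\sigma}\|\nabla v_e\|_2+Cs^{-\sigma/2}\|\nabla v_e\|_2^2 .
$$
The last two terms are $O(s^{-7\sigma/4})$, and $|e|_{R_s(B)}\ge c$.
\end{proof}

Let $n$ be a node. A \emph{chain} ending at $n$ is a family of matrices $B_s\in\cM_U$, indexed by the nodes of an interval $[j_1,n]$, such that $B_n\ge I$ and $B_s\ge R_s(B_{s'})$ for $s<n$.

\begin{lemma}\label{lem:sup}
Let $\mu$ be a cascade and let $(B_s)$ be a chain ending at $n$. Suppose that the density of $\nu_n$ is proportional to $\rho_n$ or to $1/\rho_n$. Then $e^{C_U\Delta(s,n)}B_s$ is an upper conductivity of $\nu$ at generation $s$, with resolution $n$.
\end{lemma}

\begin{proof}
We argue by downward induction, starting from $\Phi_n=\mathrm{id}$. Suppose that $\Phi_{s'}$ has been constructed, and let $S\in\cD_s$. After rescaling $S$ to $Q$, the density of $\nu_{s'}$ on $S$ is proportional to one of the two functions $W$ of Lemma \ref{lem:blocco}. Let $H_S:S\to S$ be the rescaled map given by that lemma for $B=B_{s'}$, and put $\Phi_s=H_S\circ\Phi_{s'}$ on $S$.

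Since $|D^2H_S|\le2^{s'}/s$, inequality \eqref{eq:due} with $u=e\cdot H_S$ gives
$$
\int_S|\nabla(e\cdot\Phi_s)|^2\de\nu\le e^{C_U\Delta(s',n)}\big(1+C_U's^{-7\sigma/4}\big)\,\nu(S)\,|e|^2_{R_s(B_{s'})},
$$
where $C_U'$ does not depend on the constant $C_U$ of the statement. As $s^{-7\sigma/4}\le C\Delta(s,s')$, the induction closes if $C_U$ is large. For the finitely many nodes which are too small for Lemma \ref{lem:blocco}, we take $H_S=\mathrm{id}$ and enlarge $C_U$. By the chain rule, after $t$ steps we have $\|D\Phi_s\|_\infty\le2^t$ and $\|D^2\Phi_s\|_\infty\le2^n4^t$.
\end{proof}

\subsection{Lower conductivities}

Let $\cE_S(f)=\int_S\rho_J|\nabla f|^2$. We call $A$ a \emph{lower conductivity} at generation $j$ if
$$
\cE_S(f)\ge\mu_J(S)\,\Big|\frac1{|S|}\int_S\nabla f\Big|_A^2\qquad(S\in\cD_j,\ f\in H^1(S)).
$$
For $j\ge J$ the identity is a lower conductivity, by Jensen's inequality.

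For any $\mu$ satisfying \eqref{eq:ip}, the mean of $\rho_{i-1}/\rho_i$ on a square of $\cD_{i-1}$ is at most $1+C\omega_i^2$. So for $S\in\cD_j$, $j\le J$, we have $\mu(S)\int_S\rho_J^{-1}\le|S|^2\prod_{j<i\le J}(1+C\omega_i^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:armonica}
\exp\Big(-C\sum_{j<i\le J}\omega_i^2\Big)\,I
\end{equation}
is a lower conductivity at generation $j$. For cascades we improve on this by planar duality.

\begin{lemma}\label{lem:inf}
Let $\mu$ be a cascade, let $n$ be the largest node not exceeding $J$, and let $(B_s)$ be a chain on $[j_1,n]$. For $j_1\le j\le n$ put $B_j=B_s$, where $s$ is the first node with $s\ge j$. For $j>n$ put $B_j=B_n$. Then, for $j_1\le j\le J$,
$$
A_j=e^{-2b\tau(j,J)-C_U\Delta(j,J)}\,\frac{B_j}{\det B_j}
$$
is a lower conductivity at generation $j$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sup} to $\nu=\rho_J^{-1}\de x$, and let $\Phi$ be the resulting map for generation $j$ (the identity if $j>n$). Since $\int_Q(1+\eps_i\xi)^{-1}=1+2b\eps_i^2+O(\eps_i^3)$, for $S\in\cD_j$ we have
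$$
\nu(S)\le e^{2b\tau(j,J)+C\Delta(j,J)}\,|S|^2/\mu(S).
$$
Let $g$ be the mean of $\nabla f$ on $S$, and let $\perp$ denote the rotation by $\pi/2$. As $\Phi$ is the identity near $\partial S$, integration by parts gives
$$
|S|\,g\cdot e^\perp=\int_S\nabla f\cdot\nabla^\perp(e\cdot\Phi).
$$
By the Cauchy--Schwarz inequality,
$$
|S|^2(g\cdot e^\perp)^2\le\cE_S(f)\,e^{C_U\Delta(j,J)}\,\nu(S)\,|e|_{B_j}^2.
$$
Choose $e$ so that $e^\perp=B_jg$. Then $g\cdot e^\perp=|g|_{B_j}^2$ and $|e|_{B_j}^2=|g|_{B_j}^2\det B_j$, and the claim follows.
\end{proof}

\subsection{Two chains}

The \emph{exact chain} is defined by $B_n=I$ and $B_s=R_s(B_{s'})$. Since $\kappa_1+\kappa_2=2b$,
\begin{equation}\label{eq:det}
\sqrt{\det B_s}=e^{-b\tau(s,n)}.
\end{equation}
At each step $\log(p/q)$ changes by $-\tau(s,s')(\kappa_1-\kappa_2)(p/q)$. So the chain stays in some $\cM_U$, with $U$ independent of $n$, in two situations.
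\begin{itemize}
\item If $\sigma=1/2$ and $\eta>0$ is fixed, this holds for the nodes $s\ge\eta n$, because $\tau(s,n)$ is bounded there.
\item If $b>d$, it holds for all the nodes. In this case $\gamma^2>|\alpha^2-\beta^2|$, so $\kappa_1-\kappa_2$ is positive for large $p/q$ and negative for small $p/q$, and the steps are bounded.
\end{itemize}

The \emph{frozen chain} has a fixed shape. Fix $\theta'>\theta$; when $b>d$ we also allow $\theta'=\theta$. There is $t>0$ such that $\kappa_1(t),\kappa_2(t)\le\theta'$. Indeed, if $b>d$ we can solve $\kappa_1(t)=\kappa_2(t)=b$. If $\alpha^2\ge b$, then $\kappa_2\le\beta^2+\gamma^2\le\alpha^2$ and we take $t$ small. If $\beta^2\ge b$ we take $t$ large.

For this $t$ both rates are at least $2b-\theta'$, so
$$
B_s=e^{-(2b-\theta')\tau(s,n)}\diag(1+t,\,1+1/t)
$$
is a chain on all the nodes up to $n$. By Lemma \ref{lem:inf}, if
\begin{equation}\label{eq:ell}
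\ell_j=c\,e^{-\theta'\tau(j,J)-C\Delta(j,J)}\qquad(0\le j\le J),
\end{equation}
then $\ell_jI$ is a lower conductivity at generation $j$ and at all later ones. Here $c\le1$ and $C$ depend on $\theta'$.

\section{Estimate from below}\label{sez:basso}

In this section $\eta\in(0,1/2)$ is fixed, and $n$ is the largest node not exceeding $(1-\eta)J$. Thus $4^n\le4N^{1-\eta}$.

\begin{prop}\label{prop:basso}
Let $\mu$ satisfy \eqref{eq:ip}, and fix $U$. For each large $N$ let $\cN$ be a non-empty set of nodes in $[\log J,n)$. Suppose that for every $s\in\cN$ the measure $\mu$ has an upper conductivity in $\cM_U$ at generation $s'$, with resolution $n$ and determinant $a_s^2$, where $a_s=N^{o(1)}$ uniformly in $s$. Then
$$
\E_\mu[C_N]\ge(1-o(1))\,\frac{\log4}{2\pi}\sum_{s\in\cN}\frac{s'-s}{a_s}.
$$
\end{prop}

As in \cite{AST}, we test the matching with a potential whose Hessian is small. We build the potential from an approximate Green function. This is a sum of truncated logarithms, one for each block, written in the coordinates $\Phi$.

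\begin{proof}
All the estimates are uniform in $s\in\cN$, and constants may depend on $U$.

\emph{The kernel.} For $s\in\cN$ let $B$ be the given conductivity and $\Phi^s$ its map. The norm $\|y\|=\sqrt{a_s}\,|y|_{B^{-1}}$ is comparable to $|y|$, and its unit ball has area $\pi$. Choose a smooth function $\chi$ which vanishes near $-\infty$, with $0\le\chi'\le1$ and $|\chi''|+|\chi'''|\le C$. We require that $\chi'$ is supported in $[K\log2,(L-K)\log2]$ and equals $1$ there, except within distance $1$ of the endpoints. Put
$$
\Gamma_s(y)=\frac1{2\pi a_s}\,\chi\Big(\log\frac1{2^s\|y\|}\Big).
$$
This function is constant for $\|y\|\le2^{K-s'}$ and zero for $\|y\|\ge2^{-K-s}$. It satisfies $|D^l\Gamma_s(y)|\le Ca_s^{-1}|y|^{-l}$ for $l=1,2,3$. In polar coordinates we find
\begin{equation}\label{eq:gamma}
\int_{\R^2}|\nabla\Gamma_s|_B^2=\frac1{2\pi a_s}\int_\R(\chi')^2\le\Gamma_s(0)=(1+o(1))\frac{L\log2}{2\pi a_s}.
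\end{equation}
Let $Z_s$ be the set of points $z$ for which the ball $\{\|y-z\|\le2^{-K-s}\}$ lies in the interior of a square of $\cD_s$. Define
$$
g_s(y,z)=\frac{\mathbf 1_{Z_s}(z)}{\rho_s(z)}\,\Gamma_s(y-z),\qquad G_s(x,z)=g_s(\Phi^s(x),z),
$$
and let $G=\sum_{s\in\cN}G_s$ and $\Sigma=\sum_{s\in\cN}\Gamma_s(0)$.

The function $G_s(x,z)$ vanishes unless $x$ and $z$ are in the same square of $\cD_s$, so $\int G_s(x,z)\de\mu(x)\le4^{-s}\Gamma_s(0)$. Since $|\Phi^s(x)-x|\le2^{1-s'}$, for large $N$ we have $G_s(z,z)=\Gamma_s(0)/\rho_s(z)$ on $Z_s$. Since $\rho_{s'}/\rho_s\to1$, we have $\mu(S\setminus Z_s)\le C2^{-K}\mu(S)$ for $S\in\cD_s$. Finally, $\int\rho_s^{-1}\de\mu=1$. Hence
\begin{equation}\label{eq:diag}
\int G(z,z)\de\mu(z)-\iint G\de\mu\de\mu=(1+o(1))\,\Sigma .
\end{equation}

For $z\in Z_s$ we apply \eqref{eq:due} to $u=\Gamma_s(\cdot-z)$ on the square of $\cD_s$ containing $z$. By \eqref{eq:gamma}, the first term is at most $((1+o(1))\rho_s(z)\Gamma_s(0))^{1/2}$. The second is at most
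$$
C2^{-s'}\Big(\frac{\rho_s(z)}{a_s}\int_{|y|\ge c2^{K-s'}}\frac{\de y}{|y|^4}\Big)^{1/2}\le C2^{-K}\Big(\frac{\rho_s(z)}{a_s}\Big)^{1/2},
$$
which is negligible in comparison. Thus
$$
\int|\nabla_xG_s(x,z)|^2\de\mu(x)\le(1+o(1))\,\Gamma_s(0)/\rho_s(z).
$$
For large $N$, $\nabla_xG_s(x,z)$ vanishes unless $2^{-s'}<|x-z|<2^{-s}$. These annuli are disjoint for different nodes. Therefore $\nabla_xG$ vanishes on the diagonal, and
\begin{equation}\label{eq:en}
\iint|\nabla_xG|^2\de\mu\de\mu\le(1+o(1))\,\Sigma .
\end{equation}

\emph{The potential.} Let
$$
f(x)=\frac1N\sum_{i=1}^N\big(G(x,x_i)-G(x,y_i)\big).
$$
In the double sum for $\int f\de(X^N-Y^N)$, the terms with distinct indices have zero mean. So \eqref{eq:diag} gives
\begin{equation}\label{eq:lin}
N\,\E_\mu\int f\de(X^N-Y^N)=(2+o(1))\,\Sigma .
\end{equation}
Given $y_1$, the $N$ terms of $\nabla f(y_1)$ are independent. Those with $i\ge2$ are centered, and the first one is $N^{-1}\nabla_xG(y_1,x_1)$. So \eqref{eq:en} gives
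\begin{equation}\label{eq:quad}
N\,\E_\mu\int|\nabla f|^2\de Y^N=N\,\E_\mu|\nabla f(y_1)|^2\le(2+o(1))\,\Sigma .
\end{equation}

\emph{The Hessian.} Write $f=\sum_sf_s\circ\Phi^s$, where
$$f_s(y)=\int g_s(y,z)\de(X^N-Y^N)(z).$$
For $l=1,2,3$ we have $|D_y^lg_s(y,z)|\le N^{o(1)}(|y-z|+2^{-n})^{-l}$. Recall that $\rho_n=N^{o(1)}$. It follows that, for $l=1,2$ and $z$ with law $\mu$, both the supremum and the second moment of $2^{n(2-l)}|D^l_yg_s(y,z)|$ are at most $4^nN^{o(1)}$. By Bernstein's inequality, for fixed $y$ and $s$,
$$
\mathbb P\big(2^n|\nabla f_s(y)|+|D^2f_s(y)|>N^{-\eta/4}\big)\le\exp(-N^{\eta/2-o(1)}).
$$
The function of $y$ on the left has Lipschitz constant at most $8^nN^{o(1)}\le N^2$. We take a union bound over $s$ and over a grid of mesh $N^{-3}$, and then use \eqref{eq:der}. Outside an event of probability at most $\exp(-N^{\eta/3})$ we obtain, for large $N$,
$$
\|D^2f\|_\infty\le Cn\,4^{t(n)}N^{-\eta/4}\le\delta:=N^{-\eta/5}.
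$$

When this bound holds, Taylor's formula gives
$$
2f(x)-2f(y)\le|\nabla f(y)|^2+(1+\delta)|x-y|^2\qquad(x,y\in Q).
$$
Summing over the optimal matching,
$$
(1+\delta)\,C_N\ge2N\int f\de(X^N-Y^N)-N\int|\nabla f|^2\de Y^N .
$$
On the exceptional event the right-hand side is at most $4N\|f\|_\infty\le N^{1+o(1)}$, so that event is negligible. By \eqref{eq:lin} and \eqref{eq:quad} we get $\E_\mu[C_N]\ge(2-o(1))\Sigma$, and \eqref{eq:gamma} concludes the proof.
\end{proof}

When the stripes dominate, a single test function is enough.

\begin{lemma}\label{lem:strisce}
For a cascade, $\E_\mu[C_N]\ge c\,e^{d\,\tau(0,n)}$ for large $N$.
\end{lemma}

\begin{proof}
Suppose that $d=\alpha^2$. The first marginal of $\mu_n$ has density
$$w(t)=\prod_{i\le n}\big(1+\alpha\eps_i\,r(2^{i-1}t)\big).$$
Put $Z=\int_0^1w^{-1}=\prod_{i\le n}(1-\alpha^2\eps_i^2)^{-1}$. Then $e^{d\tau(0,n)}\le Z=N^{o(1)}$.

Fix a smooth $1$-periodic function $\psi\ge0$ with mean one, vanishing near the integers. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\psi(2^nt)/(Zw(t))$. We regard $\phi$ as a function of $x^1$. It satisfies
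$$
0\le\phi\le1,\qquad\int(\phi')^2\de\mu\le C/Z,\qquad\|\phi''\|_\infty\le2^nN^{o(1)}.
$$
Since $1/(Zw)=\prod_{i\le n}(1-\alpha\eps_ir(2^{i-1}t))$, the difference $\phi(3/4)-\phi(1/4)$ is positive and independent of $n\ge2$. So the variance of $\phi$ under $\mu$ is bounded below. Comparing second and fourth moments, we get $\E_\mu|\int\phi\de(X^N-Y^N)|\ge cN^{-1/2}$.

Let $M=\E_\mu[C_N]$. Taylor's formula along the optimal matching and the Cauchy--Schwarz inequality give
$$
cN^{-1/2}\le C\,(M/NZ)^{1/2}+2^nN^{o(1)}M/N .
$$
Hence $M\ge\min\{cZ,N^{\eta/2-o(1)}\}$, and the minimum is $cZ$ for large $N$.
\end{proof}

\begin{proof}[Proof of the lower bounds for $\E_\mu{[C_N]}$ in Theorems \ref{teo:1} and \ref{teo:2}]
In each case we first let $N\to\infty$ and then $\eta\to0$. Recall that $J\log4\sim\log N$.

For Theorem \ref{teo:1} we apply Proposition \ref{prop:basso} with the conductivity $I$ and all the nodes in $[\log J,n)$. The sum is $(1-\eta+o(1))J$.

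For Theorem \ref{teo:2} we apply Lemma \ref{lem:sup} to the exact chain. By \eqref{eq:det},
$$
a_s=e^{-b\tau(s',n)+C_U\Delta(s',n)}.
$$
When $\sigma=1/2$ this is $(1+o(1))(s/n)^b$, by \eqref{eq:mezzo}. In case (1) we take the nodes in $[\eta J,n)$. The sum is then asymptotic to $J\int_\eta^{1-\eta}((1-\eta)/t)^b\de t$, and the integral tends to $1/(1-b)$ as $\eta\to0$. In case (2) we take the nodes in $[\log J,n)$, and the sum is asymptotic to $(1-\eta)J\log J$.

Statements (3) and (4) both say that $\log\E_\mu[C_N]\sim\theta\,\tau(0,J)$. If $b>d$ we use Proposition \ref{prop:basso} with only the first node after $\log J$. If $d\ge b$ we use Lemma \ref{lem:strisce}. In both cases $\log\E_\mu[C_N]\ge(\theta-o(1))\tau(0,n)$, and $\tau(0,n)/\tau(0,J)\to(1-\eta)^{1-2\sigma}$.
\end{proof}

\section{Estimate from above}\label{sez:alto}

We first replace $\mu$ by $\mu_J$. Put
$$
D_N=N\,\E_{\mu_J}[W_2^2(X^N,\mu_J)].
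$$
For an absolutely continuous law, the expected value of $W_2^2(X^N,Y^N)$ is at most twice the expected squared distance from $X^N$ to the law (\cite[Proposition 2.1]{AST}, see also \cite[Section 4]{BC}). Thus $\E_{\mu_J}[C_N]\le2D_N$. Points with laws $\mu$ and $\mu_J$ can be coupled at distance at most $\sqrt2\,2^{-J}\le\sqrt{2/N}$. By the triangle inequality,
\begin{equation}\label{eq:rid}
\begin{gathered}
\E_\mu[C_N]^{1/2}\le(2D_N)^{1/2}+3,\\
\big|\big(N\,\E_\mu[W_2^2(X^N,\mu)]\big)^{1/2}-D_N^{1/2}\big|\le3 .
\end{gathered}
\end{equation}
In view of Section \ref{sez:basso}, all the remaining statements follow from upper bounds on $2D_N$.

From now on we set $\rho_j=\rho_J$ for $j>J$. We suppose that numbers $0<\ell_0\le\dots\le\ell_J\le1$ are given, such that $\ell_jI$ is a lower conductivity at generation $j$ and at all later ones. For a dyadic square $S$ let
$$0=\lambda_0(S)<\lambda_1(S)\le\lambda_2(S)\le\cdots$$
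be the eigenvalues in $L^2(S,\mu_J)$ of the form $\cE_S$ with domain $H^1(S)$.

\begin{prop}\label{prop:alto}
Let $\mu$ satisfy \eqref{eq:ip}, and put $\Sigma_m=\sum_{j=m}^J\ell_j^{-1}$. Then $D_N\le C\Sigma_0$. Moreover, for $\eta\in(0,1/2)$, $m=\lfloor(1-\eta)J\rfloor$ and large $N$,
$$
D_N^{1/2}\le\Big(\frac1{1-\eta}\sum_{1\le k<4^J}\frac1{\lambda_k(Q)}\Big)^{1/2}+C\,\Sigma_m^{1/2},
$$
where $C$ does not depend on $\eta$.
\end{prop}

The proof rests on a multiscale Poincar\'e inequality in the spirit of \cite{AKM,AK}. We denote by $P_jf$ the function which equals, on each square of $\cD_j$, the Lebesgue mean of $f$ on that square.

\begin{lemma}\label{lem:poinc}
For $j\le J$, $S\in\cD_j$ and $f\in H^1(S)$,
$$
\int_S\rho_J\,|f-P_jf|^2\le C\,4^{-j}\ell_j^{-1}\,\cE_S(f).
$$
Consequently, for $m\le j\le J$ and $S\in\cD_m$,
\begin{equation}\label{eq:rozza}
\lambda_k(S)\ge c\,4^j\ell_j\quad\text{whenever }k\ge4^{j-m}.
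\end{equation}
\end{lemma}

\begin{proof}
Let $l\ge j$ and let $T\in\cD_l$ be contained in $S$. The definition of lower conductivity gives $\ell_j\int_T\rho_{l+i}|P_{l+i}\nabla f|^2\le\cE_T(f)$ for all $i\ge0$. By \eqref{eq:osc},
\begin{equation}\label{eq:medie}
\frac1{|T|}\int_T|P_{l+i}\nabla f|^2\le e^{Ci^{1-\sigma}}\frac{\cE_T(f)}{\ell_j\,\mu_J(T)}.
\end{equation}

On $T$, the function $P_{l+1}f-P_lf$ is a combination of the rescaled functions $r(x^1)$, $r(x^2)$ and $r(x^1)r(x^2)$. The primitive of $r$ is a tent function which vanishes at $0$ and $1$. So, after an integration by parts, each of the three coefficients has the form $2^{-l}|T|^{-1}\int_TV\cdot\nabla f$. Here $|V|\le1$, and $V$ is $2^l$-Lipschitz on each quarter of $T$. We expand
$$V=P_lV+\sum_{i\ge1}(P_{l+i}V-P_{l+i-1}V),$$
where the $i$-th term is $O(2^{-i})$. By \eqref{eq:medie}, on $T$ we have
\begin{align*}
|P_{l+1}f-P_lf|&\le C2^{-l}\sum_{i\ge0}\frac{2^{-i}}{|T|}\int_T|P_{l+i}\nabla f|\\
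&\le C2^{-l}\Big(\frac{\cE_T(f)}{\ell_j\,\mu_J(T)}\Big)^{1/2}.
\end{align*}
Hence the norm of $P_{l+1}f-P_lf$ in $L^2(S,\mu_J)$ is at most $C2^{-l}(\cE_S(f)/\ell_j)^{1/2}$. Summing over $l\ge j$ proves the first claim. The second follows from the min-max principle, since on $S\in\cD_m$ the condition $P_jf=0$ has codimension $4^{j-m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alto}]
Let $S$ be a dyadic square, let $\mu^S$ be the normalized restriction of $\mu_J$ to $S$, and let $\phi_k$ be the eigenfunctions, orthonormal in $L^2(\mu^S)$. For a bounded $u$ with zero mean put $\|u\|_{-1}^2=\sum_{k\ge1}\langle u,\phi_k\rangle^2/\lambda_k(S)$. If $u\ge-\delta\ge-1$, the Benamou--Brenier formula \cite{BB} along the path $(1+tu)\mu^S$ gives, as in \cite{Pe},
\begin{equation}\label{eq:bb}
W_2\big((1+u)\mu^S,\mu^S\big)\le\|u\|_{-1}\int_0^1\frac{\de t}{\sqrt{1-t\delta}}.
\end{equation}
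The integral is at most $2$, and at most $(1-\delta)^{-1/2}$.

Let $X^R$ be the empirical measure of $R$ independent points with law $\mu^S$. Divide $S$ into $M$ dyadic squares $T$, and put $u=X^R(T)/\mu^S(T)-1$ on each $T$. Let $\Pi$ be the orthogonal projection in $L^2(\mu^S)$ onto the functions which have zero mean and are constant on each $T$. Then $R\,\E\langle u,\phi_k\rangle^2=\|\Pi\phi_k\|^2$. These numbers are at most $1$ and add up to $M-1$, so
\begin{equation}\label{eq:traccia}
R\,\E\|u\|_{-1}^2\le\sum_{1\le k<M}\frac1{\lambda_k(S)}.
\end{equation}

Now let $S\in\cD_m$, for any $m\le J$, and use the squares $T\in\cD_J$. The distance from $X^R$ to $(1+u)\mu^S$ is at most $\sqrt2\,2^{-J}$. Hence \eqref{eq:rozza}, \eqref{eq:bb} and \eqref{eq:traccia} give
\begin{equation}\label{eq:locale}
R\,\E[W_2^2(X^R,\mu^S)]\le C4^{-m}\Sigma_m+4R\,4^{-J}.
\end{equation}
For $m=0$ and $R=N$ this is the first claim.

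For the second claim, let $\tilde\mu=\sum_{S\in\cD_m}X^N(S)\,\mu^S=(1+u)\mu_J$. As in \cite{BC}, we condition on the numbers of points in the squares of $\cD_m$ and transport inside each square. Summing \eqref{eq:locale} over $S$ gives $N\,\E[W_2^2(X^N,\tilde\mu)]\le C\Sigma_m$.

Each of these squares has $N\mu_J(S)\ge N^{\eta-o(1)}$. By Chernoff's bound, $u\ge-\eta$ outside an event of probability $o(1/N)$. So \eqref{eq:bb} and \eqref{eq:traccia}, applied on $Q$, give
$$
N\,\E[W_2^2(\tilde\mu,\mu_J)]\le\frac1{1-\eta}\sum_{1\le k<4^m}\frac1{\lambda_k(Q)}+o(1).
$$
The triangle inequality concludes the proof.
\end{proof}

For the exact constants we need one half of Weyl's law, at each scale.

\begin{lemma}\label{lem:weyl}
Given $U\ge1$ and $\delta\in(0,1)$, there is $k_0$ with the following property. Let $j\le J$, $a>0$ and $A\in\cM_U$ depend on $N$, with $j\to\infty$, $a=O(\ell_j)$ and $\det A=1$. Suppose that, for each fixed $i\ge0$, the matrix $(1-o(1))\,aA$ is a lower conductivity at generation $j+i$. Then, for each fixed $k\ge k_0$ and large $N$,
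$$
\min_{S\in\cD_j}\lambda_k(S)\ge(1-\delta)\,4\pi k\,4^ja .
$$
\end{lemma}

\begin{proof}
If $\bar A=\diag(t,1/t)$, the Neumann eigenvalues $\bar\lambda_k$ of $-\nabla\cdot(\bar A\nabla)$ on $Q$ are the numbers $\pi^2(tk_1^2+k_2^2/t)$, with integers $k_1,k_2\ge0$. Counting lattice points, we find $k_0$ such that $\bar\lambda_k>(1-\delta)4\pi k$ for all $k\ge k_0$ and all such $\bar A\in\cM_U$.

Suppose that the claim fails for some $k\ge k_0$. Along a subsequence, $A\to\bar A$ and $\lambda_k(S)/(4^ja)\to\lambda\le(1-\delta)4\pi k$ for some squares $S\in\cD_j$. Rescale $S$ to $Q$, and let $w$ be the rescaled density, normalized to have integral one. By \eqref{eq:osc}, $P_iw\ge e^{-Ci^{1-\sigma}}$, and $P_iw\to1$ uniformly for each fixed $i$.

Let $f_0,\dots,f_k$ be the first eigenfunctions, orthonormal in $L^2(w)$. Let $f=\sum c_lf_l$ with fixed coefficients such that $\sum c_l^2=1$. Then $\int w|\nabla f|^2\le(\lambda+o(1))a$. Lemma \ref{lem:poinc} (or the usual Poincar\'e inequality, beyond generation $J$) and $a=O(\ell_j)$ give $\|f-P_if\|_{L^2(w)}\le C2^{-i}$. Together with the hypothesis, this shows that for each fixed $i$
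\begin{equation}\label{eq:lim}
\big|\|P_if\|_2-1\big|\le C2^{-i}+o(1),\qquad\int_Q|P_i\nabla f|_A^2\le\lambda+o(1).
\end{equation}
Using also \eqref{eq:medie}, we have, uniformly in $i$ and $N$,
\begin{equation}\label{eq:dom}
\|P_if\|_2+\|P_i\nabla f\|_2\le Ce^{Ci^{1-\sigma}}.
\end{equation}

Pass to a further subsequence along which all the step functions $P_if_l$ and $P_i\nabla f_l$ converge. By \eqref{eq:lim}, the limits of $P_if$ and $P_i\nabla f$ are martingales in $i$, bounded in $L^2(Q)$. They therefore have the form $P_iu$ and $P_ig$, where
$$
\|u\|_2=1,\qquad\int_Q|g|_{\bar A}^2\le\lambda .
$$
For a smooth test function $\varphi$ we have $\int\varphi f=\sum_{i\ge0}\int(P_i\varphi-P_{i-1}\varphi)P_if$, with $P_{-1}=0$, and the same holds for $\nabla f$. Since $P_i\varphi-P_{i-1}\varphi=O(2^{-i})$, the bound \eqref{eq:dom} allows us to pass to the limit term by term. Thus $f\to u$ and $\nabla f\to g$ as distributions, and $g=\nabla u$.

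The map $(c_l)\mapsto u$ is linear and isometric. So $H^1(Q)$ has a subspace of dimension $k+1$ on which $\int|\nabla u|_{\bar A}^2\le\lambda\|u\|_2^2$. This gives $\bar\lambda_k\le\lambda$, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorems \ref{teo:1} and \ref{teo:2}]
In cases (3) and (4) of Theorem \ref{teo:2} we use $D_N\le C\Sigma_0$, with $\ell_j$ as in \eqref{eq:ell} and any $\theta'>\theta$. In case (3) we have $\theta'>1$, and \eqref{eq:mezzo} gives $\Sigma_0\le CJ^{\theta'}$. In case (4), $\Sigma_0\le(J+1)/\ell_0=e^{(\theta'+o(1))\tau(0,J)}$. Letting $\theta'\to\theta$ settles these two cases.

In the other cases we fix $\eta\in(0,1/2)$ and choose $\theta'$ and $j_1$ as follows.
\begin{itemize}
\item In Theorem \ref{teo:1}, with $\omega_j=o(j^{-1/2})$, we set $b=0$, $\theta'=1/2$ and $j_1=\lceil\eta J\rceil$.
\item In Theorem \ref{teo:2}(1), we take $\theta<\theta'<1$ and $j_1=\lceil\eta J\rceil$.
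\item In Theorem \ref{teo:2}(2), we take $\theta'=1$ and $j_1=\lceil\log J\rceil$.
\end{itemize}
By \eqref{eq:armonica} in the first case, and by \eqref{eq:ell} and \eqref{eq:mezzo} in the other two, we can take
$$
\ell_j=c\,\Big(\frac{j+1}{J+1}\Big)^{\theta'},
$$
with $c$ independent of $\eta$. In particular $\Sigma_m\le C\eta J$ for $m=\lfloor(1-\eta)J\rfloor$ and large $N$.

We check that Lemma \ref{lem:weyl} applies to every sequence $j\in[j_1,J]$, with $a=(j/J)^b$. The condition $a=O(\ell_j)$ holds in all three cases. In the first case we take $A=I$, since the factor in \eqref{eq:armonica} is $1-o(1)$ for $j\ge\eta J$. In the other two we apply Lemma \ref{lem:inf} to the exact chain and take $A=B_j/\sqrt{\det B_j}$. By \eqref{eq:det} and \eqref{eq:mezzo}, $A_j=(1+o(1))aA$. The same is true of $A_{j+i}$ for fixed $i$, because $\tau(s,s')\to0$; beyond generation $J$ we use the identity matrix.

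Fix $\delta\in(0,1)$ and take $k_0\ge1/\delta$ as in Lemma \ref{lem:weyl}. Since the sequence $j$ was arbitrary, for large $N$ the conclusion of the lemma holds for all $j\in[j_1,J]$ and all $k\in[k_0,4k_0)$ at once. By the min-max principle, $\lambda_{k4^j}(Q)\ge\min_{S\in\cD_j}\lambda_k(S)$. Therefore
\begin{align*}
\sum_{k_04^j\le l<k_04^{j+1}}\frac1{\lambda_l(Q)}
&\le\frac{(J/j)^b}{4\pi(1-\delta)}\sum_{k=k_0}^{4k_0-1}\frac1k\\
&\le\frac{\log4+\delta}{4\pi(1-\delta)}\Big(\frac Jj\Big)^b.
\end{align*}
For the indices below $k_04^{j_1}$ we use \eqref{eq:rozza}. Altogether,
$$
\sum_{1\le l<4^J}\frac1{\lambda_l(Q)}\le C\sum_{j\le j_1+\log_4k_0}\frac1{\ell_j}+\frac{\log4+\delta}{4\pi(1-\delta)}\sum_{j=j_1}^J\Big(\frac Jj\Big)^b.
$$

In the first two cases, the first sum on the right is at most $C\eta^{1-\theta'}J$ for large $N$, and the second is at most $J/(1-b)$. In the third case, the first sum is $O(J\log\log J)$ and the second is $(1+o(1))J\log J$. We insert these bounds in Proposition \ref{prop:alto} and let $N\to\infty$, then $\delta\to0$, then $\eta\to0$. This gives
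$$
2D_N\le(1+o(1))\frac{\log N}{2\pi(1-b)}
$$
in the first two cases, and $2D_N\le(1+o(1))\log N\log\log N/2\pi$ in the third. With \eqref{eq:rid} and the lower bounds of Section \ref{sez:basso}, both theorems are proved.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M. Ajtai, J. Koml\'os, G. Tusn\'ady, \emph{On optimal matchings}, Combinatorica 4 (1984), 259--264.

\bibitem{AG} L. Ambrosio, F. Glaudo, \emph{Finer estimates on the 2-dimensional matching problem}, J. \'Ec. polytech. Math. 6 (2019), 737--765.

\bibitem{AGT} L. Ambrosio, M. Goldman, D. Trevisan, \emph{On the quadratic random matching problem in two-dimensional domains}, Electron. J. Probab. 27 (2022), paper no. 54.

\bibitem{AST} L. Ambrosio, F. Stra, D. Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields 173 (2019), 433--477.

\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan, \emph{Exact asymptotics for the 2D Euclidean random matching problem}, arXiv:2609.08717.

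\bibitem{AK} S. Armstrong, T. Kuusi, \emph{Renormalization group and elliptic homogenization in high contrast}, arXiv:2405.10732.

\bibitem{AKM} S. Armstrong, T. Kuusi, J.-C. Mourrat, \emph{Quantitative stochastic homogenization and large-scale regularity}, Springer, 2019.

\bibitem{BaBo} F. Barthe, C. Bordenave, \emph{Combinatorial optimization over two random point sets}, arXiv:1103.2734.

\bibitem{BB} J.-D. Benamou, Y. Brenier, \emph{A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem}, Numer. Math. 84 (2000), 375--393.

\bibitem{BC} D. Benedetto, E. Caglioti, \emph{Euclidean random matching in 2D for non-constant densities}, J. Stat. Phys. 181 (2020), 854--869; arXiv:1911.10523.

\bibitem{BL} S. Bobkov, M. Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc. 261 (2019).

\bibitem{CGPT} E. Caglioti, M. Goldman, F. Pieroni, D. Trevisan, \emph{Subadditivity and optimal matching of unbounded samples}, preprint, 2024.

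\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, \emph{Scaling hypothesis for the Euclidean bipartite matching problem}, Phys. Rev. E 90 (2014), 012118.

\bibitem{CS} S. Caracciolo, G. Sicuro, \emph{Quadratic stochastic Euclidean bipartite matching problem}, Phys. Rev. Lett. 115 (2015), 230601.

\bibitem{CMOW} G. Chatzigeorgiou, P. Morfe, F. Otto, L. Wang, \emph{The Gaussian free-field as a stream function: asymptotics of effective diffusivity in infra-red cut-off}, arXiv:2212.14244.

\bibitem{Dy} A. M. Dykhne, \emph{Conductivity of a two-dimensional two-phase system}, Soviet Phys. JETP 32 (1971), 63--65.

\bibitem{Ka} S. Kakutani, \emph{On equivalence of infinite product measures}, Ann. of Math. 49 (1948), 214--224.

\bibitem{Ke} J. B. Keller, \emph{A theorem on the conductivity of a composite medium}, J. Math. Phys. 5 (1964), 548--549.

\bibitem{Ko} S. M. Kozlov, \emph{Central limit theorem for multiscaled permeability}, in: Flow in porous media, Birkh\"auser, 1993.

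\bibitem{Ma} G. Matheron, \emph{\'El\'ements pour une th\'eorie des milieux poreux}, Masson, 1967.

\bibitem{Pe} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501.

\bibitem{WB} J. Weed, F. Bach, \emph{Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance}, arXiv:1707.00087.

\bibitem{Xu} Y. Xu, \emph{Random matching between distinct distributions in two dimensions}, arXiv:2610.40509.

\end{thebibliography}

\end{document}
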